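\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Robust Loss Design for Arbitrary Statistical Models and Its Logarithmic Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much robustness can be obtained from the design of a loss function alone. We show that every model with $M$ distributions admits a loss whose minimizers have total variation bias at most $17\epsilon\log M$, for all contamination levels $\epsilon$ at once. The loss is a combination of zero-one losses and is found by linear programming. For bounded densities, it can also be chosen to learn at the optimal rate. We show that no loss avoids the logarithmic factor, already in a two-dimensional location problem. We further determine the minimax bias of the losses that are not tailored to the model, which has order $\min\{1,\sqrt{\epsilon\log(1+\epsilon k)}\}$ on an alphabet of size $k$.
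\end{abstract}

\section{Introduction}

A large part of statistics and machine learning fits a model by adding up a loss over the samples and minimizing the sum. Since the work of Huber \cite{huber64}, the choice of this loss has been a main tool against outliers \cite{hampel}, and many families have been proposed \cite{barron,gg21}. Gokcesu and Gokcesu \cite{gg22} argue that robustness should come from the loss itself rather than from a separate outlier detection stage. They build a location loss which joins the fast learning of the square loss with the insensitivity of the Hamming loss. Their program raises a basic question: can a well designed loss always do what an arbitrary robust procedure does?

To make this precise, consider a model with distributions $q_1,\ldots,q_M$. The samples come from
\begin{align}
P=(1-\epsilon)q_i+\epsilon Q,\label{eq:huber}
\end{align}
where the index $i$, the level $\epsilon$ and the outlier distribution $Q$ are unknown. A loss $L$ gives the estimate
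\begin{align}
\argmin_{1\le j\le M}\ \sum_{n=1}^N L(j,x_n).\label{eq:erm}
\end{align}
Its bias is the largest total variation error that the outliers can cause with unlimited data. There are three standard ways to keep the bias small:
\begin{enumerate}
\item Log loss: after smoothing, its bias is $O(\sqrt{\epsilon\log M})$, which is not linear in $\epsilon$.
\item Square loss: on suitable features, its bias is linear in $\epsilon$, with a factor that is polynomial in $M$.
\item Pairwise tests: the minimum distance estimate has bias at most $2\epsilon$ \cite{yatracos,donoho,devroye}.
\end{enumerate}
The third approach is optimal up to a constant and has a complete theory \cite{bbs,bkm}. However, it minimizes a maximum over tests, so it does not have the form \eqref{eq:erm}. For $M=2$ this makes no difference, since a robust test \cite{huber65} is itself a loss. For larger $M$, the $M(M-1)$ tests have to be the differences of only $M$ functions.

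Robust losses for general models include the density power divergence \cite{basu} and kernel discrepancies \cite{alquier}. Their guarantees are stated in terms of influence functions, breakdown points or the discrepancy itself. Limits on the bias are known for classes of regression estimates \cite{myz}, for locally linear estimates \cite{he}, and for convex radial losses in Gaussian location \cite{prasad}. These results restrict the model or the form of the estimate. To our knowledge, the power of an unrestricted loss in an unrestricted model has not been determined.

We show that the price of using a loss is logarithmic. With the supremum taken over all models of size at most $M$,
\begin{align}
c\log M\le\sup_{\text{models}}\ \inf_{L}\ \sup_{\epsilon}\frac{\bias(L,\epsilon)}{\epsilon}\le 17\log M\label{eq:main}
\end{align}
for an absolute constant $c>0$. Up to a constant, the resulting bias is the square of the guarantee of the log loss, and its factor is exponentially smaller than that of the square loss. The upper bound extends to every integral probability metric. The lower bound assumes no convexity, smoothness or invariance of the loss.

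Our proof shows that the only obstruction to a robust loss is a flow on the hypotheses, and then uses the localization of electrical flows. For undirected graphs, localization was proved with a factor $\log^2M$ by Schild, Rao and Srivastava \cite{srs}, and with the tight order $\log M$ by Gurel-Gurevich, Nachmias and Sachdeva \cite{gns}. We need a directed version, which we prove in full. The use of the heat kernel and its entropy for this purpose is credited to \cite{gns}.

In \autoref{sec:dual}, we reduce loss design to a question about circulations. In \autoref{sec:upper}, we obtain the loss and its finite sample guarantees. In \autoref{sec:lower}, we prove the matching lower bound. In \autoref{sec:free}, we treat the losses that do not depend on the model. \autoref{sec:conc} discusses the results and what remains open.

\section{Robust Losses and Circulations}\label{sec:dual}
Throughout, $\log$ is the natural logarithm, and $c,C$ are positive absolute constants whose values may change. We write $\TV(P,P')=\sup_A|P(A)-P'(A)|$ and $\osc(h)=\sup h-\inf h$, so that
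\begin{align}
|\E_Ph-\E_{P'}h|\le\TV(P,P')\osc(h).\label{eq:osc}
\end{align}
The standard deviation of $h$ under $\nu$ is $\sd_\nu(h)$.

\begin{definition}\label{def:loss}
A model consists of $M\ge2$ distinct distributions $q_1,\ldots,q_M$ on a measurable space. A loss consists of bounded measurable functions $L(1,\cdot),\ldots,L(M,\cdot)$. We set
\begin{align*}
F_P(j)&=\E_PL(j,X),\\
h_{ij}&=L(j,\cdot)-L(i,\cdot),\\
d_{ij}&=\TV(q_i,q_j).
\end{align*}
We let $\bias(L,\epsilon)$ be the largest $d_{ij}$ such that $j$ minimizes $F_P$ for some $P$ of the form \eqref{eq:huber}.
\end{definition}

Our lower bounds use finite sample spaces, where boundedness is automatic.

\begin{definition}\label{def:z}
For each pair $i\neq j$, fix a Scheff\'e set, i.e., a set $A$ with $q_i(A)-q_j(A)=d_{ij}$. Let $\mathcal{A}$ be their collection, and let
\begin{align*}
z(P)=(P(A))_{A\in\mathcal{A}},&&z_i=z(q_i).
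\end{align*}
Then $\|z(P)-z(P')\|_\infty\le\TV(P,P')$ and $\|z_i-z_j\|_\infty=d_{ij}$.
\end{definition}

\begin{example}
Let $\mu$ be the average of the model and $f_j=dq_j/d\mu\le M$. For the smoothed log loss
\begin{align*}
L(j,x)=-\log(1+f_j(x))-\E_\mu\log(1+f_j),
\end{align*}
Pinsker's inequality gives $\E_{q_i}h_{ij}\ge d_{ij}^2$, and $\osc(h_{ij})\le2\log(1+M)$. By \eqref{eq:osc}, the bias is at most $\sqrt{2\epsilon\log(1+M)}$.
\end{example}

\begin{example}
The square loss $L(j,x)=\|z(\delta_x)-z_j\|_2^2$ selects a point $z_j$ nearest to $z(P)$ in the Euclidean norm. Since $|\mathcal{A}|\le M^2$, the bias is at most $2M\epsilon$.
\end{example}

To do better, we compare the mean of each difference $h_{ij}$ with its own oscillation.

\begin{lemma}\label{thm:margin}
Suppose that $\E_{q_i}h_{ij}>d_{ij}\osc(h_{ij})/K$ for all $i\neq j$. Then, for every distribution $P$,
\begin{align}
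F_P(j)\le F_P(i)\implies d_{ij}\le K\TV(P,q_i).\label{eq:rank}
\end{align}
In particular, $\bias(L,\epsilon)\le K\epsilon$ for every $\epsilon$.
\begin{proof}
If $d_{ij}>K\TV(P,q_i)$, then \eqref{eq:osc} gives $\E_Ph_{ij}>0$. Under \eqref{eq:huber}, we have $\TV(P,q_i)\le\epsilon$.
\end{proof}
\end{lemma}

The objective $F_P(j)$ is affine in $P$. Hence, the decision regions of a loss form a power diagram, as is known from the theory of elicitation \cite{lambert}. We need a diagram whose cells contain given neighborhoods. Its existence is decided by a separation argument, in the spirit of cyclic monotonicity \cite{rochet}.

\begin{definition}\label{def:circ}
For an ordered pair $f=(i,j)$ with $i\neq j$, write $\nabla_f\phi=\phi_j-\phi_i$. A circulation is a nonzero family of weights $\pi_f\ge0$ with equal inflow and outflow at every index, i.e.,
\begin{align}
\sum_f\pi_f\nabla_f\phi=0&&\forall\phi\in\R^M.\label{eq:circ}
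\end{align}
Its edges are the pairs with $\pi_f>0$, and its vertices are their endpoints. It is connected if this graph is connected, in which case \eqref{eq:circ} makes the graph strongly connected.
\end{definition}

\begin{lemma}\label{thm:alt}
Let $z_1,\ldots,z_M$ be points of a finite dimensional vector space $W$. For $i\neq j$, let $U_{ij}\subset W$ be nonempty, compact and convex. At least one of the following holds.
\begin{enumerate}
\item There are affine functions $\ell_1,\ldots,\ell_M$ on $W$ with
\begin{align}
\ell_j(z_i+u)>\ell_i(z_i+u)&&\forall i\neq j,\ u\in U_{ij}.\label{eq:primal}
\end{align}
\item There are a connected circulation $\pi$ and vectors $u_{ij}\in U_{ij}$ with
\begin{align}
\sum_{i\neq j}\pi_{ij}(\phi_j-\phi_i)(z_i+u_{ij})=0&&\forall\phi\in\R^M.\label{eq:dual}
\end{align}
\end{enumerate}
\begin{proof}
Let $\one_i$ be the $i$th unit vector of $\R^M$. In $\R^M\otimes(\R\times W)$, consider the compact set of the tensors
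\begin{align*}
(\one_j-\one_i)\otimes(1,z_i+u),&&i\neq j,\ u\in U_{ij}.
\end{align*}
A linear functional on this space is a list of affine functions $\ell_1,\ldots,\ell_M$. Its value on the above tensor is $\ell_j(z_i+u)-\ell_i(z_i+u)$. If the convex hull of the set misses the origin, strict separation gives \eqref{eq:primal}.

Otherwise, some convex combination is zero. Since $U_{ij}$ is convex, we can merge the terms of each pair into one term, with a weight $\pi_{ij}$ and a vector $u_{ij}$. Pairing the first factor with $\phi$ gives \eqref{eq:circ} and \eqref{eq:dual}. Finally, taking $\phi$ supported on one connected component shows that both identities hold for that component alone.
\end{proof}
\end{lemma}

\section{Loss Design at a Logarithmic Price}\label{sec:upper}
In this section, we rule out the second case of Lemma~\ref{thm:alt}. We read \eqref{eq:dual} as a Poisson equation which determines the differences $z_j-z_i$ from the vectors $u_{ij}$, and we show that short vectors cannot produce long differences.

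\subsection{Preliminaries}
We fix a connected circulation $\pi$. All functions are defined on its vertices, and $e,f$ range over its edges. Let
\begin{align}
D(\phi,z)=-\sum_{i\neq j}\pi_{ij}(\phi_j-\phi_i)z_i.
\end{align}
By \eqref{eq:circ}, this bilinear form vanishes when either argument is constant, and for real valued $z$,
\begin{align}
D(z,z)=\frac12\sum_f\pi_f(\nabla_fz)^2.\label{eq:energy}
\end{align}
Thus, $D$ is nondegenerate on the functions modulo constants, although it need not be symmetric.

\begin{definition}\label{def:T}
For an edge $e$, let $\phi^e$ be the function, unique up to a constant, with $D(\phi^e,z)=\nabla_ez$ for all $z$. We set
\begin{align*}
\Gamma(e,f)=\nabla_f\phi^e,&&(Tu)_e=\sum_f\pi_f\Gamma(e,f)u_f.
\end{align*}
\end{definition}

\begin{lemma}\label{thm:T}
The identity \eqref{eq:dual} implies $\nabla_ez=(Tu)_e$ for every edge $e$. Moreover, for any vectors $y_f$ in a Euclidean space,
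\begin{align*}
\sum_e\pi_e\|(Ty)_e\|_2^2\le4\sum_f\pi_f\|y_f\|_2^2.
\end{align*}
\begin{proof}
The identity \eqref{eq:dual} reads $D(\phi,z)=\sum_f\pi_f(\nabla_f\phi)u_f$. The choice $\phi=\phi^e$ gives the first claim.

For the second claim, it suffices to treat real $y_f$. Since $D$ is nondegenerate, there is a real function $\zeta$ with $D(\phi,\zeta)=\sum_f\pi_f(\nabla_f\phi)y_f$ for all $\phi$. As above, $\nabla_e\zeta=(Ty)_e$. Taking $\phi=\zeta$ and using \eqref{eq:energy}, we get
\begin{align*}
\frac12\sum_e\pi_e(Ty)_e^2=\sum_f\pi_f(Ty)_fy_f.
\end{align*}
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}
\end{lemma}

For a general norm there is no orthogonality, and we have to bound the entries of $\Gamma$ in absolute value. We do this with a random walk whose speed at each vertex is free.

\begin{definition}\label{def:heat}
For a positive probability vector $m$ on the vertices, let
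\begin{align*}
(G\phi)_i&=\frac1{m_i}\sum_j\pi_{ij}(\phi_j-\phi_i),\\
H_t(i,v)&=\exp(tG)_{iv}/m_v.
\end{align*}
For a function $\rho\ge0$, let $I(\rho)=\sum_f\pi_f(\nabla_f\sqrt\rho)^2$.
\end{definition}

By \eqref{eq:circ}, $G$ generates an irreducible Markov chain with stationary law $m$. Its adjoint $G^*$ in $L^2(m)$ is given by the same formula with every edge reversed. We have
\begin{align*}
H_t(\cdot,v)=\exp(tG)\frac{\one_v}{m_v},&&H_t(v,\cdot)=\exp(tG^*)\frac{\one_v}{m_v}.
\end{align*}
Both are probability densities with respect to $m$. They are positive for $t>0$ and converge to $1$ exponentially fast.

\begin{lemma}\label{thm:entropy}
For $\rho_t=H_t(\cdot,v)$, and also for $\rho_t=H_t(v,\cdot)$,
\begin{align*}
\int_0^\infty I(\rho_t)\,dt\le\log\frac1{m_v}.
\end{align*}
\begin{proof}
Reversing the edges does not change $I$, so it suffices to treat the first case. We drop the time index. Applying \eqref{eq:circ} to $\rho$ and to $\rho\log\rho$, we obtain
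\begin{align*}
\frac{d}{dt}\sum_im_i\rho_i\log\rho_i&=\sum_{i\neq j}\pi_{ij}(\rho_j-\rho_i)\log\rho_i\\
&=-\sum_{i\neq j}\pi_{ij}\Big(\rho_j\log\frac{\rho_j}{\rho_i}-\rho_j+\rho_i\Big).
\end{align*}
Since $\log y\le y-1$, we have $b\log(b/a)\ge2b-2\sqrt{ab}$. Hence, the derivative is at most $-I(\rho)$. The sum $\sum_im_i\rho_i\log\rho_i$ starts from $\log(1/m_v)$ and stays nonnegative, which proves the claim.
\end{proof}
\end{lemma}

\begin{lemma}\label{thm:local}
For any positive numbers $w_f$,
\begin{align*}
\sum_{e,f}\pi_e\pi_f|\Gamma(e,f)|w_ew_f\le8\log M\sum_f\pi_fw_f^2.
\end{align*}
\begin{proof}
We scale $w$ so that $\sum_f\pi_fw_f^2=1$ and choose
\begin{align*}
m_v=\frac12\sum_{f\ni v}\pi_fw_f^2,
\end{align*}
where the sum is over the edges that start or end at $v$. Let $\rho$ be a probability density with respect to $m$. Factoring $\rho_j-\rho_i$ as a difference of squares, Cauchy--Schwarz gives
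\begin{align}
\Big(\sum_f\pi_fw_f|\nabla_f\rho|\Big)^2&\le I(\rho)\sum_{i\neq j}2\pi_{ij}w_{ij}^2(\rho_i+\rho_j)\nonumber\\
&=4I(\rho).\label{eq:cs}
\end{align}

Next, $D(\phi,z)=-\sum_im_i(G\phi)_iz_i$. Thus, for $e=(a,b)$, the function $\phi^e$ solves $-G\phi^e=\one_b/m_b-\one_a/m_a$, and we can take
\begin{align*}
\phi^e=2\int_0^\infty\big(H_{2t}(\cdot,b)-H_{2t}(\cdot,a)\big)\,dt.
\end{align*}
Since $H_{2t}(i,a)=\sum_vm_vH_t(i,v)H_t(v,a)$, we have
\begin{align*}
\Gamma(e,f)=2\sum_vm_v\int_0^\infty\nabla_fH_t(\cdot,v)\,\nabla_eH_t(v,\cdot)\,dt.
\end{align*}
We take absolute values inside the integral and apply \eqref{eq:cs} to the sums over $e$ and over $f$. The left side of the claim is then at most
\begin{align*}
8\sum_vm_v\int_0^\infty\sqrt{I(H_t(\cdot,v))\,I(H_t(v,\cdot))}\,dt.
\end{align*}
By Cauchy--Schwarz and Lemma~\ref{thm:entropy}, this is at most
\begin{align*}
8\sum_vm_v\log\frac1{m_v}\le8\log M,
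\end{align*}
as required.
\end{proof}
\end{lemma}

\subsection{A Robust and Efficient Loss}
We protect the decision against two kinds of perturbation at once. The first lies in an ellipsoid, which will represent the sampling noise. The second is measured in an arbitrary norm, which will represent the outliers.

\begin{theorem}\label{thm:norm}
Let $z_1,\ldots,z_M$ be distinct points of a finite dimensional normed space with unit ball $\mathcal{B}$, where $M\ge2$. Let $\mathcal{E}\subset\mathcal{B}$ be a linear image of a Euclidean unit ball. There are affine functions $\ell_1,\ldots,\ell_M$ such that $\ell_j(z_i+u)>\ell_i(z_i+u)$ whenever $i\neq j$ and
\begin{align}
u\in\|z_i-z_j\|\left(\frac14\mathcal{E}+\frac{1}{17\log M}\mathcal{B}\right).\label{eq:U}
\end{align}
\begin{proof}
Suppose not. Lemma~\ref{thm:alt} gives a connected circulation and vectors $u_f=u'_f+u''_f$, split according to \eqref{eq:U}, which satisfy \eqref{eq:dual}. Set
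\begin{align*}
w_f=\|\nabla_fz\|>0,&&V=\sum_f\pi_fw_f^2>0.
\end{align*}
Lemma~\ref{thm:T} gives $w_e\le\|(Tu')_e\|+\|(Tu'')_e\|$.

Let $\mathcal{E}$ be the image of the Euclidean unit ball under the linear map $A$. Then $\|Ay\|\le\|y\|_2$, and $u'_f=Ay_f$ with $\|y_f\|_2\le w_f/4$. By Cauchy--Schwarz and Lemma~\ref{thm:T},
\begin{align*}
\sum_e\pi_ew_e\|(Tu')_e\|\le\sqrt{V\sum_e\pi_e\|(Ty)_e\|_2^2}\le\frac V2.
\end{align*}
Since $\|u''_f\|\le w_f/(17\log M)$, Lemma~\ref{thm:local} gives
\begin{align*}
\sum_e\pi_ew_e\|(Tu'')_e\|\le\frac{8V}{17}.
\end{align*}
Adding these, we get $V\le V/2+8V/17$, a contradiction.
\end{proof}
\end{theorem}

\begin{theorem}\label{thm:main}
For every model and every probability measure $\nu$ on its sample space, there is a loss such that
\begin{align}
\E_{q_i}h_{ij}>d_{ij}\left(\frac{\sd_\nu(h_{ij})}{4}+\frac{\osc(h_{ij})}{17\log M}\right)\label{eq:margin}
\end{align}
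for all $i\neq j$. Each $L(j,\cdot)$ is a constant plus a linear combination of the indicators of the Scheff\'e sets. This loss satisfies \eqref{eq:rank} with $K=17\log M$, and in particular
\begin{align*}
\bias(L,\epsilon)\le17\epsilon\log M&&\forall\epsilon\in[0,1].
\end{align*}
\begin{proof}
We apply \autoref{thm:norm} to the points of Definition~\ref{def:z} with the norm $\|\cdot\|_\infty$. Let $\mathcal{E}$ be the set of vectors $(\Cov_\nu(\one_A,g))_{A\in\mathcal{A}}$, where $g$ ranges over the span of the indicators $\one_A$ and $\sd_\nu(g)\le1$. This is a linear image of a Euclidean ball, and it lies in $\mathcal{B}$. We set
\begin{align*}
L(j,x)=\ell_j(z(\delta_x)),
\end{align*}
so that $F_P(j)=\ell_j(z(P))$.

Fix $i\neq j$ and write $h=h_{ij}=\alpha+\sum_A\beta_A\one_A$. Then
\begin{align*}
\ell_j(z_i+u)-\ell_i(z_i+u)=\E_{q_i}h+\langle\beta,u\rangle.
\end{align*}
On $\mathcal{E}$, the function $\langle\beta,u\rangle$ equals $\Cov_\nu(h,g)$, whose minimum is $-\sd_\nu(h)$. On $\mathcal{B}$, it takes the value $-\osc(h)$ at $z(\delta_x)-z(\delta_y)$, where $x$ minimizes $h$ and $y$ maximizes it. This proves \eqref{eq:margin}. The rest is Lemma~\ref{thm:margin}.
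\end{proof}
\end{theorem}

\begin{corollary}\label{thm:sample}
Let $N$ samples be drawn independently from any distribution $P$. Let an adversary inspect them and replace at most $\epsilon N$ of them. Let $\hat\jmath$ be any minimizer in \eqref{eq:erm} for the loss of \autoref{thm:main}. Fix $i$ and $\delta\in(0,1)$, and set $K=17\log M$ and $t=\log(M/\delta)$. With probability at least $1-\delta$,
\begin{align*}
d_{i\hat\jmath}\le K\left(\TV(P,q_i)+\epsilon+\sqrt{\frac{t}{2N}}\right).
\end{align*}
If $P=q_i\le B\nu$, then with probability at least $1-\delta$,
\begin{align}
d_{i\hat\jmath}\le\max\left\{4\sqrt{\frac{2Bt}{N}},\ K\Big(\epsilon+\frac tN\Big)\right\}.\label{eq:eff}
\end{align}
\begin{proof}
Let $h=h_{ij}$. The adversary changes the sample mean of $h$ by at most $\epsilon\osc(h)$. By \eqref{eq:osc} and Hoeffding's inequality, with probability at least $1-e^{-t}$, the clean sample mean is at least
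\begin{align*}
\E_{q_i}h-\osc(h)\big(\TV(P,q_i)+\sqrt{t/(2N)}\big).
\end{align*}
In the second case, $\sd_{q_i}(h)\le\sqrt B\sd_\nu(h)$, and Bernstein's inequality gives instead the lower bound
\begin{align*}
\E_{q_i}h-\sd_\nu(h)\sqrt{2Bt/N}-\osc(h)t/N.
\end{align*}
We take a union bound over $j$. By \eqref{eq:margin}, every $j$ that violates the claimed bound has a larger cumulative loss than $i$.
\end{proof}
\end{corollary}

\begin{remark}
The first term of \eqref{eq:eff} has the order $\sqrt{\log M/N}$, which is the minimax rate for $M$ hypotheses without outliers. Thus, for bounded densities, the factor $K$ multiplies only the contamination and a lower order term. This is the combination of fast learning and robustness sought in \cite{gg22}. The loss depends on neither $\epsilon$ nor $N$.
\end{remark}

\begin{remark}
By \eqref{eq:rank}, $F_P(j)\le F_P(i)$ implies
\begin{align*}
\TV(P,q_j)\le(1+K)\TV(P,q_i).
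\end{align*}
Hence, every nonempty sublevel set of the objective lies between two total variation balls around $P$ whose radii have the ratio $1+K$. This is an approximate, coordinate-free form of the quasi-convexity studied in \cite{gg22}. It also shows that the same loss works for every submodel.
\end{remark}

\begin{example}
Consider an infinite model that has a total variation $\eta$-net of size $(C/\eta)^p$ for every $\eta\le1$. On the net with $\eta=N^{-1/2}$, Corollary~\ref{thm:sample} gives the error
\begin{align*}
O\left(p\log N\left(\epsilon+\sqrt{p\log N/N}\right)\right)
\end{align*}
at a fixed confidence, with no smoothness assumption.
\end{example}

\begin{example}
Consider a distance $\sup_{g\in\mathcal{G}}|\E_Pg-\E_{P'}g|$ given by a class $\mathcal{G}$ of bounded functions. Examples are the Kolmogorov distance and the Wasserstein-1 distance. Suppose that it is finite and positive on the pairs of the model. In Definition~\ref{def:z}, replace each Scheff\'e set by a function that attains at least half of the distance. \autoref{thm:norm} then gives \eqref{eq:rank} for this distance, with $K=34\log M$.
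\end{example}

\begin{example}
For a location family on a finite abelian group, take $\nu$ uniform. The inequality \eqref{eq:margin} is preserved when we average $L(\theta+s,x+s)$ over $s$. Hence, the loss can be chosen as a function of the residual $x-\theta$.
\end{example}

\subsection{Computation of the Loss}
A loss with the bias guarantee can be obtained as follows.
\begin{enumerate}
\item Compute the vectors $z_i$ of Definition~\ref{def:z}, and set $K=\lceil17\log M\rceil$.
\item Find $\alpha_i\in\R$ and $\beta_i\in\R^{\mathcal{A}}$ such that, for all $i\neq j$,\label{step:lp}
\begin{align*}
\alpha_j-\alpha_i+\langle\beta_j-\beta_i,z_i\rangle\ge1+\frac{d_{ij}}{K}\|\beta_j-\beta_i\|_1.
\end{align*}
\item Output $L(j,x)=\alpha_j+\langle\beta_j,z(\delta_x)\rangle$.
\end{enumerate}

\begin{remark}
Step \ref{step:lp} is a linear program with $O(M^4)$ variables and constraints. It is feasible by \autoref{thm:norm}, since finitely many strict inequalities can be scaled to have unit slack. Any solution satisfies the hypothesis of Lemma~\ref{thm:margin}. The program is solved once, before any data is seen. Including the term $\sd_\nu$ turns it into a second order cone program.
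\end{remark}

\section{Necessity of the Logarithmic Price}\label{sec:lower}
In this section, we show that the logarithm is needed even for a two-dimensional location parameter. The construction is modeled on the planar grid, a standard example of slowly decaying electrical flows \cite{srs}.

\begin{definition}\label{def:dipole}
For a large integer $R$, identify $\mathbb{Z}_R^2$ with the integer points of the square $(-R/2,R/2]^2$ in the complex plane. Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ for $|x|\le1/8$ and to $0$ for $|x|\ge1/4$. Let
\begin{align*}
g(x)=\chi(x/R)\re(1/x),&&g(0)=0.
\end{align*}
Since $g$ is odd and $|g|\le1$, each $\lambda\in(0,1]$ gives a location family
\begin{align*}
q_\theta(x)=\frac{1+\lambda g(x-\theta)}{R^2},&&\theta,x\in\mathbb{Z}_R^2.
\end{align*}
We write $\Delta g(x)=\sum_{|t|=1}(g(x+t)-g(x))$.
\end{definition}

\begin{lemma}\label{thm:dipole}
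There are absolute constants $R_0$, $c_0>0$ and $C_0\ge1$ such that, for all $R\ge R_0$ and $t\neq0$,
\begin{align}
\sum_x|x|\,|\Delta g(x)|&\le C_0,\label{eq:lap}\\
\sum_x|g(x-t)-g(x)|&\ge c_0\log R.\label{eq:sep}
\end{align}
\begin{proof}
The points with $|x|<3$ contribute a constant to \eqref{eq:lap}. For $3\le|x|\le R/8-1$, the function $\re(1/x)$ is harmonic, so a fourth order Taylor expansion gives $|\Delta g(x)|\le C|x|^{-5}$. At the remaining points, the second derivatives give $|\Delta g(x)|\le CR^{-3}$. Both ranges contribute a constant.

For \eqref{eq:sep}, first let $|t|\le\sqrt R$. If $10\sqrt R\le|x|\le R/10$, then
\begin{align*}
g(x-t)-g(x)=\re\frac{t}{x(x-t)}=\re\frac{t(1+\xi)}{x^2}
\end{align*}
with $|\xi|\le1/9$. Where $|\arg(t/x^2)|\le\pi/3$, this is at least $1/(3|x|^2)$. That region contains a sector of angle $\pi/3$, and the sum over it is at least $c\log R$.

Now let $|t|>\sqrt R$. Suppose that $1\le|x|\le\sqrt R/10$ and $|\arg x|\le\pi/3$. Then $g(x)\ge1/(2|x|)$ and $|g(x-t)|\le1/(9|x|)$. The sum over these points is at least $c\sqrt R$.
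\end{proof}
\end{lemma}

\begin{lemma}\label{thm:fool}
Let $R\ge R_0$ and $\epsilon=2C_0\lambda/R^2<1$. For every loss, there are $\theta$ and $y$ such that $F_P$ has a minimizer other than $\theta$ when $P=(1-\epsilon)q_\theta+\epsilon\delta_y$.
\begin{proof}
Suppose that $\theta$ is always the unique minimizer. Let
\begin{align*}
\bar L(x)=\frac1{R^2}\sum_\theta L(\theta,\theta+x).
\end{align*}
We compare $\theta$ with $\theta+t$ when the outlier is at $\theta+y$, and average over $\theta$. For every $y$ and every $t$ with $|t|=1$, we get
\begin{align*}
(1-\epsilon)\sum_xq_0(x)\big(\bar L(x-t)-\bar L(x)\big)>\epsilon\big(\bar L(y)-\bar L(y-t)\big).
\end{align*}
Let $\Lambda$ be the largest difference of $\bar L$ between adjacent points. The maximum of the right side over $y$ is nonnegative for each $t$, and it equals $\epsilon\Lambda$ for some $t$. Summing over the four values of $t$ gives
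\begin{align*}
\frac{(1-\epsilon)\lambda}{R^2}\sum_x\bar L(x)\Delta g(x)>\epsilon\Lambda.
\end{align*}
On the other hand, $\sum_x\Delta g(x)=0$ and $|\bar L(x)-\bar L(0)|\le\sqrt2\Lambda|x|$. By \eqref{eq:lap}, the left side is at most $\sqrt2C_0\lambda\Lambda/R^2\le\epsilon\Lambda$, a contradiction.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:lower}
For every $M\ge2$ and $0<\epsilon\le1/4$, there is a model with at most $M$ distributions on which every loss has
\begin{align*}
\bias(L,\epsilon)\ge c\,\epsilon\log\min\{M,1/\epsilon\}.
\end{align*}
Together with \autoref{thm:main}, this proves \eqref{eq:main}.
\begin{proof}
Let $R=\lfloor\sqrt{\min\{M,1/\epsilon\}}\rfloor$. If $R\ge R_0$, we use Definition~\ref{def:dipole} with $\lambda=\epsilon R^2/(2C_0)\le1$. By Lemma~\ref{thm:fool}, every loss has a wrong minimizer for some contamination. By \eqref{eq:sep}, any two members of the model are at a distance of at least
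\begin{align*}
\frac{\lambda c_0\log R}{2R^2}=\frac{c_0}{4C_0}\epsilon\log R.
\end{align*}
If $R<R_0$, we use $q_1=(1,0)$ and $q_2=(1-\epsilon,\epsilon)$. Then $P=q_2$ is an $\epsilon$-contamination of both, so the bias is at least $\epsilon$.
\end{proof}
\end{theorem}

\begin{remark}
The loss in \autoref{thm:lower} may depend on $\epsilon$. On the same model, the minimum distance estimate has bias at most $2\epsilon$. Hence, the gap comes only from the additive form of \eqref{eq:erm}.
\end{remark}

\section{Minimax Bias of Model-Free Losses}\label{sec:free}
The loss of \autoref{thm:main} uses the whole model. In contrast, the likelihood, the density power divergence and kernel discrepancies score a candidate distribution without reference to its competitors, i.e., they are scoring rules \cite{gneiting}. In this section, we show that this restriction is much more costly.

\begin{definition}\label{def:free}
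A model-free loss on an alphabet of size $k$ is a real function $S(q,x)$ of a distribution $q$ and a letter $x$. We let $b(S,\epsilon)$ be the supremum of $\TV(p,q)$ over the pairs with
\begin{align}
\E_PS(q,X)\le\E_PS(p,X)\label{eq:prefer}
\end{align}
for some $P=(1-\epsilon)p+\epsilon Q$. Equivalently, $b(S,\epsilon)$ is the worst bias of $S$ over all models on the alphabet.
\end{definition}

\begin{lemma}\label{thm:freeup}
The smoothed log loss
\begin{align*}
S(q,x)=-\log\Big(q_x+\frac1k\Big)-\frac1k\sum_y\log\Big(q_y+\frac1k\Big)
\end{align*}
has $b(S,\epsilon)\le\epsilon+\sqrt{2\epsilon\log(1+\epsilon k)}$.
\begin{proof}
Let a bar denote the average with the uniform distribution. Then \eqref{eq:prefer} is equivalent to $\KL(\bar P\|\bar q)\le\KL(\bar P\|\bar p)$. The entries of $\bar P$ and $\bar p$ are at least $1/(2k)$ and differ by at most $\epsilon/2$. Moreover, $\|\bar P-\bar p\|_1\le\epsilon$. Thus,
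\begin{align*}
\KL(\bar P\|\bar p)\le\sum_x(\bar P_x-\bar p_x)\log\frac{\bar P_x}{\bar p_x}\le\epsilon\log(1+\epsilon k).
\end{align*}
Pinsker's inequality gives $\KL(\bar P\|\bar q)\ge\TV(P,q)^2/2$. The claim follows from the triangle inequality.
\end{proof}
\end{lemma}

For the lower bound, we exchange probability masses along a ladder. The distances of the exchanges add up, while their effects on the loss telescope.

\begin{lemma}\label{thm:ladder}
Let $r,J$ be positive integers with
\begin{align*}
2r^2J\epsilon\le1,&&2r^2(2^J-1)+3\le k.
\end{align*}
Then every model-free loss has $b(S,\epsilon)\ge rJ\epsilon/3$.
\begin{proof}
Let $\eta=\epsilon/3$ and $w_0=0$. For $l=1,\ldots,rJ$, let
\begin{align*}
n_l=r2^{J-\lceil l/r\rceil},&&w_l=w_{l-1}+\eta/n_l.
\end{align*}
A geometric sum gives $n_lw_l\le2r\eta$. In particular, the last value $w=w_{rJ}$ is at most $2\eta$.

We build $p$ from $n_l$ pairs of letters with the masses $(w_{l-1},w_l)$ for each $l$, and one special pair with the masses $(0,w)$. Their total mass is at most $4r^2J\eta+2\eta\le1$. One more letter receives the remaining mass, and the alphabet is large enough by assumption. Let $q$ be obtained by exchanging the two masses in every pair. Then $\TV(p,q)\ge rJ\eta$.

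Suppose that $b(S,\epsilon)<rJ\eta$. Then \eqref{eq:prefer} fails for every $Q$, for the pair $(p,q)$ and for all its relabelings. These strict inequalities persist when $S$ is averaged over the permutations of the alphabet. After this averaging, there is one function $\psi$ with $S(p,x)=\psi(p_x)$ and $S(q,x)=\psi(q_x)$, because $q$ is a rearrangement of $p$. With $a=\psi(0)-\psi(w)$, we have
\begin{align*}
&\E_p[S(q,X)-S(p,X)]\\
&\qquad=\sum_l\eta\big(\psi(w_{l-1})-\psi(w_l)\big)+wa=(\eta+w)a.
\end{align*}
If $a\le0$, then \eqref{eq:prefer} holds with $Q=p$. If $a>0$, let $Q$ be the point mass at the special letter with $p_x=0$. Then
\begin{align*}
\E_P[S(q,X)-S(p,X)]=(1-\epsilon)(\eta+w)a-\epsilon a\le0,
\end{align*}
since $\eta+w\le\epsilon$. Both cases give a contradiction.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:free}
For all $k\ge2$ and $0<\epsilon\le1/4$, up to absolute constants,
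\begin{align*}
\inf_Sb(S,\epsilon)\asymp\min\left\{1,\sqrt{\epsilon\log(1+\epsilon k)}\right\}.
\end{align*}
The loss of Lemma~\ref{thm:freeup} attains this order for all $\epsilon$ at once.
\begin{proof}
The upper bound follows from Lemma~\ref{thm:freeup}, since $\epsilon\le\log(1+\epsilon k)$ and $b(S,\epsilon)\le1$. For the lower bound, note that the claimed rate is at most $\epsilon\sqrt k$. There are three cases.
\begin{enumerate}
\item If $k<64$, the two-point model in the proof of \autoref{thm:lower} gives $b(S,\epsilon)\ge\epsilon\ge\epsilon\sqrt k/8$.
\item If $k\ge64$ and $\epsilon k\le16$, Lemma~\ref{thm:ladder} with $J=1$ and $r=\lfloor\sqrt{k/32}\rfloor$ gives $b(S,\epsilon)\ge c\epsilon\sqrt k$.
\item If $\epsilon k>16$, we take
\begin{align*}
J&=\left\lfloor\min\{\log_2(\epsilon k/2),1/(2\epsilon)\}\right\rfloor,\\
r&=\lfloor(2J\epsilon)^{-1/2}\rfloor.
\end{align*}
Both are positive, $2r^2J\epsilon\le1$, and $2r^22^J\le2^J/\epsilon\le k/2$. Hence, Lemma~\ref{thm:ladder} gives $b(S,\epsilon)\ge c\sqrt{J\epsilon}$.
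\end{enumerate}
In each case, the bound has the claimed order.
\end{proof}
\end{theorem}

\begin{remark}
Letting $k\to\infty$, every model-free loss on a countably infinite alphabet has a constant bias at every $\epsilon>0$. This already happens on models with two elements, where a tailored loss has bias $O(\epsilon)$. Thus, the dependence on the model in \autoref{thm:main} cannot be removed.
\end{remark}

\section{Discussions and Conclusion}\label{sec:conc}
We have shown that robustness can be built into the loss of every finite model, and that the worst case cost of doing so is a factor of order $\log M$ in the bias. For bounded densities, the same loss keeps the optimal learning rate. No design removes the logarithm. A design that ignores the model cannot even guarantee a vanishing bias on large alphabets.

These results have some limits. The bound \eqref{eq:main} is a worst case over models, and a structured model can have a much smaller price. For an infinite model, the linear program is polynomial in the size of a net, which can be exponential in the number of parameters. The resulting loss need not be convex in a given parametrization.

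Two questions remain open. First, for any fixed $a>0$, \autoref{thm:lower} matches \autoref{thm:main} at each level $\epsilon\le M^{-a}$. We have not determined the best bias at larger $\epsilon$, where it may be smaller than $\epsilon\log M$. Second, we do not know whether the optimal sampling term in \eqref{eq:eff} can be kept without a bound on the densities.

\end{document}
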